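\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\NSR}{\mathrm{NSR}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\G}{\widehat G}
\newcommand{\eps}{\varepsilon}

\title{Sharp Growth of the Noise-to-Signal Ratio\\ of the REINFORCE Estimator in Polynomial Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The noise-to-signal ratio (NSR) of a policy-gradient estimator measures how many rollouts a reliable gradient costs. Han and Yang showed that the NSR of REINFORCE with a Gaussian policy can be evaluated exactly in linear and polynomial systems. Their polynomial result gives no formula and was run only up to horizon six. We determine how this NSR grows with the horizon $T$. In any dimension, for rational or generic coefficients and a generic noise scale, $\log\NSR$ is given by two polynomial degrees up to an explicit error. If the features include the state and the degree $D_T$ of the closed-loop trajectory grows exponentially, this yields an asymptotic equivalent of $\log\NSR$, of order $TD_T$, at generic policies. We also prove a lower bound for all baselines, with the universal constant $\log2$. For a class of scalar systems we obtain the second-order term, a baseline that attains the lower bound, and a change of sampling distribution that reduces the NSR from doubly exponential to $e^{O(T)}$. Finally, we reduce the cost of exact evaluation to $O(\log T)$ matrix operations for linear systems and $e^{O(T)}$ operations for polynomial systems.
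\end{abstract}

\section{Introduction}

Policy-gradient methods train a controller from sampled trajectories alone~\cite{williams}. This makes them applicable to almost any system, but the gradient estimates are noisy, and the noise determines the batch size that training needs. Earlier analyses bound the variance for bounded rewards~\cite{zhao,papini} or for stable linear systems~\cite{preiss}.

Han and Yang~\cite{hanyang} replaced such bounds by exact expressions. Their main result evaluates the NSR of REINFORCE through Gaussian moments, both for linear systems (their Theorems~3 and~6) and for polynomial systems (their Proposition~10). They derive scaling laws in the linear case. In the polynomial case they expand the estimator into as many as $e^{\Theta(T^2)}$ monomials, and the size of the resulting NSR is left undetermined. In this work we make both evaluations faster and find the growth law for polynomial systems.

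\textbf{Problem setup and estimator.}
We use the model of~\cite{hanyang}. States $s_t\in\R^n$ and actions $a_t\in\R^m$ satisfy
\begin{equation}\label{eq:model}
s_{t+1}=P(s_t,a_t),\qquad a_t=\Phi(s_t)^\top\theta+\eps_t,\qquad R=\sum_{t=0}^{T-1}\gamma^tr(s_{t+1},a_t),
\end{equation}
where $P,\Phi,r$ are polynomial. The vectors $s_0\sim\mathcal N(0,\Sigma_0)$ and $\eps_t\sim\mathcal N(0,\Sigma)$ are independent, and $\Sigma=\diag(e^{2\ell})$. We write $f(s_t,\eps_t)=s_{t+1}$ for the closed-loop map and $\bar r(s_t,\eps_t)=r(s_{t+1},a_t)$ for the closed-loop reward. The gradient of $J=\E R$ with respect to $(\theta,\ell)$ is the mean of the REINFORCE estimator
\[
\G=RS,\qquad S=\sum_{t=0}^{T-1}\psi(s_t,\eps_t),\qquad
\psi(s,\eps)=\big(\Phi(s)\Sigma^{-1}\eps,\ \Sigma^{-1}(\eps\odot\eps)-\mathbf 1\big).
\]

\textbf{Noise-to-signal ratio and degree growth.}
For an estimator $G$, let $\Var(G)=\E\|G-\E G\|^2$ and $\NSR(G)=\Var(G)/\|\E G\|^2$. Degrees are total degrees in $(s_0,\eps_0,\eps_1,\dots)$ unless stated otherwise, and the degree of a vector or matrix is the largest degree of an entry. Put
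\[
D_T=\max_{t\le T}\deg s_t,\qquad H_T=\sum_{t=0}^TD_t,\qquad \lambda=\lim_{T\to\infty}D_T^{1/T}.
\]
Composition gives $D_{t+t'}\le D_tD_{t'}$, so the limit exists and $D_T\ge\lambda^T$. The number $\lambda$ is the \emph{dynamical degree} of the closed loop, and $\log\lambda$ is the analogue of the algebraic entropy of~\cite{bellon}.

\textbf{Contributions.}
Our main result is that $\lambda$ and two further degrees determine the growth of the NSR.
\begin{itemize}
\item (Theorems~\ref{thm:lqg} and~\ref{thm:exact}) \textbf{Faster exact evaluation.} For a fixed linear system, $O(\log T)$ operations on matrices of fixed size replace a sum of $T^2$ terms involving $mT\times mT$ matrices. For a fixed polynomial system, the cost falls to $e^{O(T)}$, which is optimal in the worst case up to the constant in the exponent.
\item (Theorem~\ref{thm:main}) \textbf{A growth law for polynomial systems.} If $\lambda>1$, then at generic parameters
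\[
\log\NSR(\G)=(\Gamma_T-\Delta_T)\,T\log\lambda+o(TD_T).
\]
Here $\Gamma_T$ is the degree of the estimator and $\Delta_T$ is the degree of the gradient in the noise scale. No assumption is made on the dimension, the sign of the reward or the leading terms of the dynamics.
\item (Theorem~\ref{thm:floor}) \textbf{A lower bound for all baselines.} When the gradient has degree of order $D_T$, every baseline leaves a doubly exponential NSR, and so does the pathwise estimator.
\item (Theorem~\ref{thm:scalar}) \textbf{Explicit constants for scalar systems.} In a class containing both polynomial examples of~\cite{hanyang}, we find the second-order term, show that the lower bound is attained, and construct an unbiased estimator with $\NSR\le e^{O(T)}$.
\end{itemize}
The main difficulty is to bound the signal from below, since it is a signed sum of very large Gaussian moments. We use an arithmetic argument: these moments share a very large common divisor, so a sum of them with integer weights is either zero or very large.

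\textbf{Paper organization.}
Section~\ref{sec:lin} treats linear systems, Section~\ref{sec:poly} general polynomial systems, and Section~\ref{sec:scalar} scalar systems. The appendix contains further related work and the proofs.

\section{Linear Systems, Exact Evaluation}\label{sec:lin}

Let $P(s,a)=As+Ba$, $r(s,a)=-s^\top Q_ss-a^\top Q_aa$ with $Q_s,Q_a\succeq0$, and $a_t=Ks_t+\eps_t$. Fix a coordinate $i$ of $(K,\ell)$. We compute the joint moment generating function of $R$ and $S_i$ using two classical tools, exponential-quadratic recursions~\cite{jacobson} and doubling~\cite{anderson}.

For scalars $x,y$ near zero, write
\[
x\bar r(s,\eps)+y\psi_i(s,\eps)=c_0+\tfrac12s^\top Us+\eps^\top Vs+\tfrac12\eps^\top X\eps
\]
with $U,X$ symmetric. Put $\Omega=(\Sigma^{-1}-X)^{-1}$ and
\[
\mathcal A_1(x,y)=\big(e^{c_0}\det(I-\Sigma X)^{-1/2},\ U+V^\top\Omega V,\ A+BK+B\Omega V,\ B\Omega B^\top\big).
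\]
With $Z=(I-WQ')^{-1}$, define the product
\[
(c,Q,F,W)\star(c',Q',F',W')=\big(cc'\det(Z)^{1/2},\ Q+F^\top Q'ZF,\ F'ZF,\ W'+F'ZWF'^\top\big).
\]

\begin{theorem}[Exact NSR for multi-step linear systems]\label{thm:lqg}
Compute $\mathcal A_T=(c_T,Q_T,F_T,W_T)$ by any sequence of steps
$\mathcal A_{j+k}(x,y)=\mathcal A_j(x,y)\star\mathcal A_k(\gamma^jx,y)$,
and let $\mathcal M=c_T\det(I-\Sigma_0Q_T)^{-1/2}$. Then
\[
\E\G_i=\partial_x\partial_y\mathcal M(0,0),\qquad \E\G_i^2=\partial_x^2\partial_y^2\mathcal M(0,0).
\]
For $T\ge2$, this gives the exact NSR in $O\big(mn(n+m)^3\log T\big)$ arithmetic operations.
\end{theorem}

\section{Polynomial Systems, Sharp Growth}\label{sec:poly}

\textbf{Outline.} We give the exact algorithm in \S\ref{sec:exact}, the growth law in \S\ref{sec:law}, and the lower bound for baselines in \S\ref{sec:floor}. From now on, $c$ and $C$ denote positive constants that do not depend on $T$ and may change between occurrences.

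\subsection{Exact Evaluation of the NSR}\label{sec:exact}

Integrating out one noise vector at a time, as in Sobel's recursion for the variance of the return~\cite{sobel}, keeps the number of variables fixed.

\begin{theorem}[Exact NSR for polynomial systems]\label{thm:exact}
Fix a coordinate $i$. For $0\le j,k\le2$, let $W_0^{j,k}=\mathbf 1_{\{j=k=0\}}$ and
\[
W_{t+1}^{j,k}(s)=\sum_{j'\le j,\ k'\le k}\binom j{j'}\binom k{k'}\gamma^{j'}\,
\E_\eps\Big[\bar r(s,\eps)^{j-j'}\psi_i(s,\eps)^{k-k'}W_t^{j',k'}\big(f(s,\eps)\big)\Big].
\]
Then $\E\G_i=\E W_T^{1,1}(s_0)$ and $\E\G_i^2=\E W_T^{2,2}(s_0)$. For a fixed system and policy, the computation takes $O(TD_T^{2n+m})\le e^{O(T)}$ arithmetic operations. For rational data, its bit complexity is polynomial in $TD_T$.
\end{theorem}

Exponential cost cannot be avoided: in the systems of Theorem~\ref{thm:scalar}, the integer part of the NSR has $\Theta(TD_T)$ digits, with $D_T\ge2^T$.

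\subsection{NSR of the REINFORCE Estimator at Long Horizons}\label{sec:law}

The NSR is undefined at stationary points, so a general law must exclude some parameters. We therefore work with families of systems.

\textbf{Rational families.}
Let the coefficients of $P,\Phi,r$ and the entries of $\gamma$, $\theta$, $\bar\sigma\in\R^m$ and $L\in\R^{n\times n}$ be polynomials with rational coefficients in a real vector $w$, which may be empty. Given a \emph{noise scale} $u$, put
\[
s_0=uLz,\qquad\eps_t=u\diag(\bar\sigma)\xi_t,\qquad
\zeta=(z,\xi_0,\dots,\xi_{T-1})\sim\mathcal N(0,I_N),\quad N=n+mT.
\]
The parameter $(w,u)$ is drawn uniformly from a compact box with nonempty interior, on which $u>0$, $\bar\sigma_i>0$ and $\det L\ne0$. The NSR is computed at this parameter. The probability statements in this section refer to the draw of $(w,u)$.

An empty $w$ gives any single rational system and policy. Letting $w$ list all nonzero coefficients gives a generic real system with a prescribed sparsity pattern. We call $\theta$ \emph{free} if its entries are distinct coordinates of $w$ on which no other data depend.

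Degrees are computed with $w$ as an indeterminate. The gradient $\nabla J$ is a polynomial in $(w,u)$, and we set
\[
\delta_T=\max_{t<T}\deg\Phi(s_t),\qquad
\Gamma_T=\deg\G=\deg R+\max(2,\delta_T+1),\qquad
\Delta_T=\deg_u\nabla J.
\]
We use the conventions $0^0=1$ and $0\log0=0$. The following lemma controls cancellation in the signal.

\begin{lemma}[Gap for Gaussian moments]\label{lem:gap}
There is an absolute constant $c>0$ with the following property. If $h\in\mathbb Z[\zeta_1,\dots,\zeta_N]$ contains only monomials of degree at least $k$, then either $\E h(\zeta)=0$ or $|\E h(\zeta)|\ge(ck/N)^{k/2}$.
\end{lemma}

\begin{theorem}[Growth law for polynomial systems]\label{thm:main}
Fix a rational family and its box. For every $T\ge2$ with $\nabla J\not\equiv0$ and every $\eta\in(0,1/2]$, with probability at least $1-\eta$,
\begin{equation}\label{eq:finite}
\big|\log\Var(\G)-\Gamma_T\log\Gamma_T\big|+\big|\log\|\nabla J\|^2-\Delta_T\log\Delta_T\big|
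\le C\Big(H_T\log\frac1\eta+D_T\log T\Big),
\end{equation}
where $C$ does not depend on $\eta$. As $T\to\infty$ through these horizons, the following hold.

\textbf{(i) Subexponential degrees.} If $\lambda=1$, then $|\log\NSR(\G)|\le e^{o(T)}$ almost surely.

\textbf{(ii) Exponential degrees.} If $\lambda>1$, then, in probability,
\[
\log\NSR(\G)=(\Gamma_T-\Delta_T)\,T\log\lambda+o(TD_T).
\]

\textbf{(iii) Asymptotic equivalent.} Suppose that $\lambda>1$, $\theta$ is free, and every state coordinate is an entry of $\Phi$. Then $D_T/D_1\le\Gamma_T-\Delta_T\le CD_T$ and, in probability,
\[
\frac{\log\NSR(\G)}{(\Gamma_T-\Delta_T)\,T\log\lambda}\to1,\qquad\big(\log\NSR(\G)\big)^{1/T}\to\lambda.
\]

Convergence is almost sure if $w$ is empty or if $D_T\le T^{O(1)}\lambda^T$.
\end{theorem}

\begin{corollary}[Independence of the reward]\label{cor:reward}
In the setting of Theorem~\ref{thm:main}(iii), suppose that $r\le0$ and $\gamma>0$ for all parameters in the box. Suppose also that, for each large $T$, fixing $\theta$ at some real value lowers the degree of $R$. Then $\deg_u\nabla_\theta J=\Delta_T=\deg R$ for large $T$, and $\log\NSR(\G)\sim\delta_T\,T\log\lambda$ in probability.
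\end{corollary}

\textbf{Analysis of NSR.}
For generic policies whose features include the state, the NSR is doubly exponential in $T$ exactly when $\lambda>1$. Stability near the origin does not enter this criterion, and neither does the magnitude of the nonlinear coefficients. Under Corollary~\ref{cor:reward}, the reward contributes equally to the noise and the signal at leading order, and only the degree of the features remains.

\textbf{Example: linear plant, polynomial policy.}
Take a rational system as in Section~\ref{sec:lin}, with $B\ne0$, $Q_a\succ0$ and $\gamma>0$. Let each coordinate of the policy mean be a free polynomial of degree at most $d$, where $d\ge2$. If $B_{ij}\neq0$, the mean whose only nonzero coordinate is the $j$th, equal to the $d$th power of the $i$th state coordinate, attains the largest possible degrees. Hence $D_T=\delta_T=d^T$ and $\deg R=2d^T$. The choice $\theta=0$ lowers $\deg R$ to $2$. So, almost surely,
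\[
\log\NSR(\G)\sim T\,d^T\log d,
\]
whatever the matrices of the plant are.

\textbf{Example: Duffing oscillator, linear policy.}
Let $x_{t+1}=x_t+hv_t$ and $v_{t+1}=v_t+h(a_t-x_t^3)$ with rational $h>0$. Use the free mean $\theta_1x+\theta_2v$ and the reward $-(x^2+v^2+a^2)$, with $\gamma=1$. Induction gives $\deg x_{2k}=3^k$, $\deg v_{2k+1}=3^{k+1}$ and $\deg v_{2k},\deg x_{2k+1}\le3^k$. Thus $D_T=3^{\lceil T/2\rceil}$ and $\lambda=\sqrt3$. Also $\nabla J\not\equiv0$, because $J\to-\infty$ as $\|\theta\|\to\infty$. Therefore $\log\NSR(\G)=\Theta(T3^{T/2})$ almost surely.

\subsection{NSR of Estimators with Baselines}\label{sec:floor}

Let $b_t$ be a measurable function of $(s_0,\eps_0,\dots,\eps_{t-1})$. It may depend on $T$, on the parameters and on the coordinate being estimated. Define
\begin{equation}\label{eq:baseline}
\G^b=\sum_{t=0}^{T-1}\psi(s_t,\eps_t)(R-b_t),
\end{equation}
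where each summand is assumed square integrable. This covers reward-to-go, value baselines and variance-optimal baselines. Let $\mathcal G_T$ consist of the $\theta$-blocks of all such estimators, together with the pathwise estimator $\nabla_\theta R$, which differentiates at fixed $(s_0,\eps_0,\dots,\eps_{T-1})$.

\begin{theorem}[Lower bound for all baselines]\label{thm:floor}
Fix a rational family with $\lambda>1$, and let $\Delta^\theta_T=\deg_u\nabla_\theta J$. As $T\to\infty$ through horizons with $\nabla_\theta J\not\equiv0$, in probability,
\[
\inf_{G\in\mathcal G_T}\log\big(1+\NSR(G)\big)\ \ge\ \Delta_T^\theta\log2-o(D_T).
\]
\end{theorem}

For the linear plant above, the bound is $(2\log2-o(1))d^T$. A baseline can therefore reduce $\log\NSR$ by at most a factor of order $T$. The next section shows that the constant $\log2$ cannot be increased.

\section{Scalar Systems, Explicit Constants}\label{sec:scalar}

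Let $n=m=1$, $\Sigma_0=\sigma_0^2>0$, $\Sigma=\sigma^2>0$, $0<\gamma\le1$, and
\[
P(s,a)=p(s)+Ba,\qquad r(s,a)=-c_1s^q-c_2a^2.
\]
Here $B\ne0$, $c_1>0$, $c_2\ge0$, and $q\ge2$ is even. The features are distinct monomials whose largest degree is $d\ge2$, and $\deg p\le d$. Let $\alpha$ be the coefficient of $s^d$ in $f(s,0)$, and put $\kappa=|\alpha|^{1/(d-1)}$. In this section all parameters are fixed real numbers.

\begin{theorem}[NSR of three estimators for scalar systems]\label{thm:scalar}
For every policy with $\alpha\ne0$, the following hold as $T\to\infty$.

\textbf{(i) REINFORCE.}
\[
\log\NSR(\G)=d^T\Big[T\log d+\log\frac{2(q+1)\kappa^2\sigma_0^2}{e}+q\log\frac{2(q+1)}q+o(1)\Big].
\]

\textbf{(ii) Best baseline.} Uniformly over all estimators with $\E[G\mid s_0]=\nabla\E[R\mid s_0]$,
\[
\log\NSR(G)\ge(q\log2-o(1))\,d^T.
\]
Let $b_t$ be the value of $R$ when $\eps_t,\dots,\eps_{T-1}$ are replaced by zero. Then $\log\NSR(\G^b)=(q\log2+o(1))\,d^T$.

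\textbf{(iii) Wider initial distribution.} Draw $s_0$ from $\mathcal N(0,d^T\sigma_0^2)$, and multiply this $\G^b$ by the likelihood ratio
\[
\omega(s_0)=d^{T/2}\exp\big(-(1-d^{-T})s_0^2/(2\sigma_0^2)\big).
\]
The resulting estimator is unbiased for the original $\nabla J$, and its NSR is at most $C^T$ for large $T$.
\end{theorem}

\textbf{Analysis of NSR.}
In one-step linear systems, Han and Yang found an NSR of order $\sigma_0^2/\sigma^2$ for small $\sigma$. In (i), the initial variance is raised to the power $d^T$, while a fixed $\sigma$ affects only the error term. The class in (ii) includes the pathwise estimator and actor--critic estimators with an exact critic. By (iii), a wider initial distribution is beneficial when it is used only for sampling.

\textbf{Example.}
The two polynomial systems of~\cite{hanyang} have $P(s,a)=s+h(a-s^d)$ and mean $\theta_1s+\theta_2s^d$, with $(d,q)=(2,2)$ and $(3,6)$. Here $\alpha=h(\theta_2-1)$. For every $\theta_2\ne1$, $\log\NSR(\G)$ equals, respectively,
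\[
2^T\Big[T\log2+\log\frac{54\alpha^2\sigma_0^2}e+o(1)\Big]
\quad\text{and}\quad
3^T\Big[T\log3+\log\frac{14|\alpha|\sigma_0^2}e+6\log\frac73+o(1)\Big].
\]

\section{Discussion and Conclusions}

We have turned the exact evaluation of the NSR in polynomial systems into a growth law governed by degrees. In the scalar class, $\log\NSR$ is of order $Td^T$ for REINFORCE and of order $d^T$ for the best baseline. It is $O(T)$ once the initial distribution is also widened.

\textbf{Rare trajectories.}
The proof of Theorem~\ref{thm:scalar} shows that both the signal and the noise come from initial states of order $d^{T/2}$, which have probability $\exp(-\Theta(d^T))$. This is consistent with the observation in~\cite{hanyang} that Monte Carlo estimates can miss the exact NSR. It also means that our laws depend on the unbounded Gaussian tails in~\eqref{eq:model} and do not describe systems with clipped states.

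\textbf{Open questions.}
When $\lambda=1$ we obtain only the bound in Theorem~\ref{thm:main}(i). We do not know whether the convergence in parts (ii) and (iii) is always almost sure. Attainment of the baseline bound and the singly exponential estimator are proved only for scalar systems, and it would be useful to extend them to higher dimensions.

\appendix

\section{Related Work}

\textbf{Variance of gradient estimators.}
The closest work is~\cite{hanyang}, from which we take the model and the NSR. Its bound for nonlinear systems (Theorem~11 there) is an upper bound on the variance in terms of trajectory moments, and does not estimate the signal. Preiss et al.~\cite{preiss} prove upper bounds for stable linear systems and a scalar lower bound. Teng et al.~\cite{teng} compute the variance of the return in linear systems. The growth of pathwise gradients under unstable dynamics is studied in~\cite{parmas,he}, and the rate proved in~\cite{he} is singly exponential. The baseline in Theorem~\ref{thm:scalar} is a per-step version of the self-critical baseline of~\cite{rennie}.

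\textbf{Moments of polynomial systems.}
Moment recursions for the state appear in~\cite{carleman,jasour}, and Theorem~\ref{thm:exact} applies the same principle to the return and the score. Mattingly et al.~\cite{msh} showed that Euler discretizations with superlinear drift can have divergent moments. Hutzenthaler et al.~\cite{hjk} proved divergence in finite time through doubly exponential growth on rare events. That mechanism also underlies Theorem~\ref{thm:scalar}. Their divergence results do not determine a ratio of two divergent moments, which requires matching upper and lower estimates.

\textbf{Arithmetic tools.}
Comparing the growth of heights with the growth of degrees is standard in arithmetic dynamics~\cite{kawaguchi}, and Lemma~\ref{lem:size} is an elementary instance. Derksen et al.~\cite{derksen} use prime divisors of Gaussian moments to prove that certain expectations are nonzero. Lemma~\ref{lem:gap} uses all small odd primes at once to obtain a lower bound.

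\section{Proof of Theorem~\ref{thm:lqg}}

\begin{proof}
Let $R_k$ and $S_{k,i}$ be the return and the score for horizon $k$. We claim that, for small $x,y$ and bounded measurable $h$,
\begin{equation}\label{eq:kernel}
\E\big[e^{xR_k+yS_{k,i}}h(s_k)\mid s_0=s\big]=c_k\,e^{s^\top Q_ks/2}\int h\,d\mathcal N(F_ks,W_k).
\end{equation}
For $k=1$, complete the square in $\eps_0$; its reweighted law is $\mathcal N(\Omega Vs,\Omega)$. For the inductive step, completing the square gives
\begin{equation}\label{eq:tilt}
e^{v^\top Q'v/2}\,\mathcal N(\mu,W)(dv)=\det(Z)^{1/2}e^{\mu^\top Q'Z\mu/2}\,\mathcal N(Z\mu,ZW)(dv)
\end{equation}
for small symmetric $Q'$ and $W\succ0$. By continuity, it holds for $W\succeq0$. Condition on the first $j$ steps, after which the rewards carry an extra factor $\gamma^j$, and apply~\eqref{eq:tilt} with $\mu=F_js$. This yields~\eqref{eq:kernel} for $j+k$ with the stated product. Taking $h=1$ and integrating over $s_0$ gives $\mathcal M=\E e^{xR+yS_i}$, and the moment formulas follow.

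All entries are analytic at the origin, so the required derivatives can be computed in the nine-dimensional algebra $\R[x,y]/(x^3,y^3)$. Since $\Omega=(I-\Sigma X)^{-1}\Sigma$, every inverse or determinant involves a matrix $I-Y$ with $Y(0,0)=0$. In this algebra $Y^5=0$. Hence $(I-Y)^{-1}=\sum_{j=0}^4Y^j$ and $\log\det(I-Y)=-\sum_{j=1}^4\operatorname{tr}(Y^j)/j$, and the exponentials are finite sums too. Thus $\mathcal A_1$ and each product cost $O((n+m)^3)$ operations. The binary expansion of $T$ requires $O(\log T)$ products for each of the $mn+m$ coordinates.
\end{proof}

\section{Proof of Theorem~\ref{thm:exact}}

\begin{proof}
Splitting off the first step and applying the binomial theorem shows that $W_t^{j,k}(s)=\E[R_t^jS_{t,i}^k\mid s_0=s]$. For $t\le T$, this is a polynomial of degree $O(D_T)$ in $n$ variables. Composing it with $f$ requires the $O(D_T^n)$ products $f^\beta$ with $|\beta|=O(D_T)$. Each has $O(D_T^{n+m})$ monomials and is obtained from an earlier product by multiplication by a coordinate of $f$. Integration uses tabulated one-dimensional Gaussian moments. So one step costs $O(D_T^{2n+m})$ operations.

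For rational data, one step multiplies a common denominator by $e^{O(D_T)}$, and multiplies a bound on the sum of the absolute values of the coefficients by $e^{O(D_T\log(2D_T))}$. All numbers therefore have $O(TD_T\log(2D_T))$ bits.
\end{proof}

\section{Proof of Lemma~\ref{lem:gap}}

\begin{proof}
The only monomials with nonzero mean are the $\zeta^{2\beta}$, and $\E\zeta^{2\beta}=\prod_i(2\beta_i-1)!!$. So $\E h$ is an integer, which settles the case $k<6N$ if $c\le1/6$.

Let $y=k/(2N)\ge3$, and let $\nu\le y$ be an odd prime. Any $\nu$ consecutive odd integers contain a multiple of $\nu$. If $2|\beta|\ge k$, the exponent of $\nu$ in $\E\zeta^{2\beta}$ is therefore at least $\sum_i\lfloor\beta_i/\nu\rfloor\ge k/(2\nu)-N$. The same bound holds for $\E h$. If $\E h\ne0$, it follows that
\[
\log|\E h|\ge\frac k2\sum_{3\le\nu\le y}\frac{\log\nu}\nu-N\sum_{3\le\nu\le y}\log\nu\ge\frac k2(\log y-C),
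\]
where the sums run over primes. The last step uses the estimates $\sum_{\nu\le y}(\log\nu)/\nu=\log y+O(1)$ and $\sum_{\nu\le y}\log\nu=O(y)$ of Mertens and Chebyshev~\cite{hardy}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We need two lemmas. For a polynomial $Q$, let $\|Q\|_1$ and $\|Q\|_\infty$ be the sum and the maximum of the absolute values of its coefficients. The first lemma is a standard Remez-type inequality, which we prove for completeness.

\begin{lemma}[Small values]\label{lem:small}
Let $y$ be uniform on a compact box with nonempty interior, and let $Q$ be a complex polynomial of degree at most $k$. For $0<\eta\le1/2$, we have $|Q(y)|\ge\eta^{Ck}\|Q\|_\infty$ with probability at least $1-\eta$. The constant $C$ depends only on the box.
\end{lemma}

\begin{proof}
We may assume $Q\ne0$ and $k\ge1$. In one variable, write $Q=a\prod_j(y-z_j)$, so that $\|Q\|_\infty\le|a|\prod_j(1+|z_j|)$. The mean of $((1+|z|)/|y-z|)^{1/2}$ is bounded uniformly in $z\in\mathbb C$. H\"older's inequality gives $\E(\|Q\|_\infty/|Q(y)|)^{1/(2k)}\le C$, and Markov's inequality gives the claim.

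In $l$ variables, choose a monomial $y^\beta$ whose coefficient has the largest modulus. Let $Q_j(y_1,\dots,y_j)$ be the coefficient of $\prod_{i>j}y_i^{\beta_i}$ in $Q$. Then $|Q_0|=\|Q\|_\infty$, $Q_l=Q$, and $Q_{j-1}$ is a coefficient of $Q_j$ as a polynomial in $y_j$. Apply the one-variable case to each $Q_j$, conditionally on $y_1,\dots,y_{j-1}$, with $\eta/l$ in place of $\eta$.
\end{proof}

Put $\pi=\prod_i\bar\sigma_i$ and $g=\pi u^2\G$. The factor $\pi u^2$ lies between two positive constants on the box. We have
\[
g=R\sum_{t<T}\Big(\Phi(s_t)\,\pi\diag(\bar\sigma)^{-1}u\xi_t,\ \ \pi\big(u\xi_t\odot u\xi_t-u^2\mathbf 1\big)\Big),
\]
and $R$ and $s_t$ are polynomials in $(w,u\zeta)$. So each coordinate $g_i$ is a rational linear combination of monomials
\begin{equation}\label{eq:monomials}
w^\beta u^k\zeta^\alpha\quad\text{with}\quad k-2\le|\alpha|\le k\le CD_T.
\end{equation}
In the $\theta$-score, the terms belonging to different entries of $\xi_0,\dots,\xi_{T-1}$ share no monomial. This justifies the formula for $\Gamma_T$ in \S\ref{sec:law}.

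\begin{lemma}[Size of the coefficients]\label{lem:size}
Each $g_i$ has degree at most $CH_T$ in $w$ and satisfies $\|g_i\|_1\le e^{CH_T}$. Its coefficients have a common denominator at most $e^{CH_T}$.
\end{lemma}

\begin{proof}
Let $n_0$ be a common denominator of the coefficients of $f,\bar r,\Phi,\gamma,\bar\sigma,L$, viewed as polynomials in all their variables including $w$. For an integer $j$, say that a polynomial $h$ has \emph{size} at most $j$ if $\deg_wh\le j$, $\|h\|_1\le e^j$, and $n_0^jh$ has integer coefficients. Size is subadditive under products. A sum of $l$ terms has size at most the largest size plus $\lceil\log l\rceil$. If $h$ has degree at most $k$ in a group of variables, substituting polynomials of size at most $j$ for them raises the size by at most $jk$.

Let $F_t$ be the $t$-step closed-loop map, so that $\deg F_t\le D_t$. Splitting off the \emph{first} step gives
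\[
F_{t+1}(s,\eps_0,\dots,\eps_t)=F_t\big(f(s,\eps_0),\eps_1,\dots,\eps_t\big).
\]
The size thus increases by at most $CD_t$ from $F_t$ to $F_{t+1}$. So $F_t$ has size at most $CH_T$ for $t\le T$. This remains true after substituting $s_0=uLz$ and $\eps_t=u\diag(\bar\sigma)\xi_t$. Finally, $g_i$ is a product of two sums of $T$ terms. Each term is a fixed polynomial in $(w,u,s_t,\xi_t)$, possibly multiplied by $\gamma^t$, which has size at most $CT\le CH_T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\Gamma=\Gamma_T$, $\Delta=\Delta_T$ and $\mathcal E=H_T\log(1/\eta)+D_T\log T$. Both $\Gamma$ and $\Delta$ are at most $CD_T$, and $\log N\le C\log T$.

\emph{Step 1 (noise).}
Every Gaussian monomial of degree at most $2\Gamma$ has mean between $0$ and $(2\Gamma)^\Gamma$. By Lemma~\ref{lem:size}, $\Var(g)\le e^{CH_T}\Gamma^\Gamma$ on the whole box.

For the lower bound, choose $i$ and $\alpha$ with $|\alpha|=\Gamma$ such that the coefficient $Q(w,u)$ of $\zeta^\alpha$ in $g_i$ is not identically zero. Lemma~\ref{lem:size} gives $\|Q\|_\infty\ge e^{-CH_T}$. By Lemma~\ref{lem:small}, $|Q(w,u)|\ge e^{-C\mathcal E}$ with probability at least $1-\eta/2$.

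The Hermite polynomial $\mathrm{He}_\alpha(\zeta)$ is orthogonal to every monomial of degree at most $\Gamma$ other than $\zeta^\alpha$, and $\E[\zeta^\alpha\mathrm{He}_\alpha]=\E\,\mathrm{He}_\alpha^2=\alpha!$. Cauchy--Schwarz and the multinomial theorem give
\[
\Var(g_i)\ge Q(w,u)^2\alpha!\ge Q(w,u)^2\,\Gamma!/N^\Gamma\ge e^{-C\mathcal E}\,\Gamma^\Gamma.
\]

\emph{Step 2 (signal).}
We have $\E g=\pi u^2\nabla J$. By~\eqref{eq:monomials} and Lemma~\ref{lem:size}, for all $w$ in the box,
\begin{equation}\label{eq:coef}
\big\|\text{coefficient of }u^k\text{ in }\nabla J\big\|\le e^{CH_T}(k+2)^{(k+2)/2}\le e^{CH_T}k^{k/2}.
\end{equation}
Summing over $k\le\Delta$ gives $\|\nabla J\|\le e^{CH_T}\Delta^{\Delta/2}$.

Some $\E g_i$ contains a monomial $w^\beta u^{\Delta+2}$ with nonzero coefficient. Multiply this coefficient by the common denominator from Lemma~\ref{lem:size}. By~\eqref{eq:monomials}, the result is the Gaussian mean of an integer polynomial whose monomials have degree at least $\Delta$. Lemma~\ref{lem:gap} therefore gives $\|\E g_i\|_\infty\ge e^{-CH_T}(c\Delta/N)^{\Delta/2}$. Applying Lemma~\ref{lem:small} to $\E g_i$, we obtain
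\begin{equation}\label{eq:signal}
\|\nabla J\|^2\ge e^{-C\mathcal E}\Delta^\Delta
\end{equation}
with probability at least $1-\eta/2$. This proves~\eqref{eq:finite}. Restricting this step to the $\theta$-coordinates proves~\eqref{eq:signal} for $\nabla_\theta J$ and $\Delta_T^\theta$ as well.

\emph{Step 3 (parts (i) and (ii)).}
If $\lambda=1$, then $D_T$ and $H_T$ are $e^{o(T)}$. Part (i) follows from $\eta=T^{-2}$ and the Borel--Cantelli lemma.

Let $\lambda>1$. For every fixed $\tau\in(0,1)$,
\[
H_T\le(\tau T+1)D_T+(T+1)D_{\lfloor(1-\tau)T\rfloor}=(\tau+o(1))\,TD_T,
\]
because $D_t=\lambda^{t+o(t)}$. Hence $H_T=o(TD_T)$, and $\mathcal E=o(TD_T)$ for fixed $\eta$. Uniformly for $0\le k\le CD_T$,
\[
k\log k=k\log D_T+O(D_T)=kT\log\lambda+o(TD_T).
\]
Together with~\eqref{eq:finite}, this proves (ii).

\emph{Step 4 (part (iii)).}
The degree of $R$ in $u$ equals $\deg R$. As $\theta$ is free, $\nabla_\theta J$ is obtained by differentiating $\E R$ in coordinates of $w$, so its degree in $u$ is at most $\deg R$. The same holds for $\nabla_\ell J=\E[R\sum_t(\xi_t\odot\xi_t-\mathbf 1)]$. Since the state coordinates are features,
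\[
\Gamma-\Delta\ge\delta_T\ge D_{T-1}\ge D_T/D_1.
\]
Now (iii) follows from (ii).

\emph{Step 5 (almost sure convergence).}
Take $\eta=T^{-2}$. If $w$ is empty, Lemma~\ref{lem:small} is applied only to polynomials in $u$ of degree $O(D_T)$. The error in Steps 1 and 2 is then $O(H_T+D_T\log T)$. If $D_T\le T^{O(1)}\lambda^T$, the terms of $H_T$ with $t\le T-C\log T$ sum to $O(\lambda^T)$ for a large enough $C$. Then $H_T=O(D_T\log T)$ and $\mathcal E=O(D_T\log^2T)$. In both cases the error is $o(TD_T)$, and Borel--Cantelli applies.
\end{proof}

\section{Proof of Corollary~\ref{cor:reward}}

\begin{proof}
Let $k=\deg R$, and let $R^{\rm top}(w,\zeta)$ be the coefficient of $u^k$ in $R$. For $w$ in the box, $R^{\rm top}=\lim_{u\to\infty}u^{-k}R\le0$. It is a nonzero polynomial, so $\E R^{\rm top}$ is a nonzero polynomial in $w$. By hypothesis, this polynomial vanishes identically when $\theta$ is fixed at a certain value. It therefore depends on $\theta$, and $\deg_u\nabla_\theta J=k$. By Step 4 above, $\Delta_T=k$, so $\Gamma_T-\Delta_T=\delta_T+1$. Apply Theorem~\ref{thm:main}(iii).
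\end{proof}

\section{Proof of Theorem~\ref{thm:floor}}

The error in~\eqref{eq:finite} is larger than the quantity to be bounded here, so we compare the signal at two noise scales directly. The next lemma says that a polynomial which is nearly as large as its degree permits must keep growing like a monomial.

\begin{lemma}[Continued growth]\label{lem:growth}
Fix $1<\rho_0<\rho_1<2$. Let $X\ge4$ and $E\ge0$. Suppose that a univariate polynomial $Q$ of degree at most $k$ satisfies $\|Q\|_1\le e^E$ and $|Q(X)|\ge e^{-E}X^k$. Then some $\rho\in[\rho_0,\rho_1]$ satisfies
\[
|Q(\rho X)|\ge\rho_0^k\,|Q(X)|\exp\big(-C(E+k)/\log X\big),
\]
where $C$ depends only on $\rho_0,\rho_1$.
\end{lemma}

\begin{proof}
Write $Q(y)=a\prod_j(y-z_j)$. Call a root \emph{small} if $|z_j|\le\sqrt X$, and let $k-l$ be the number of small roots. Jensen's formula gives $|a|\prod_j\max(1,|z_j|)\le\|Q\|_1$. The ratio $|X-z_j|/\max(1,|z_j|)$ is at most $2X$ for a small root and at most $2\sqrt X$ for any other root. Hence
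\[
e^{-E}X^k\le e^E(2X)^{k-l}(2\sqrt X)^l,\qquad\text{so}\qquad l\le(4E+2k)/\log X.
\]
For a small root and $\rho\ge\rho_0$,
\[
\frac{|\rho X-z_j|}{|X-z_j|}\ge\rho_0\frac{1-X^{-1/2}}{1+X^{-1/2}}\ge\rho_0e^{-C/\log X}.
\]
The product of $(\rho X-z_j)/(X-z_j)$ over the other roots is a polynomial in $\rho$ of degree at most $l$ that equals $1$ at $\rho=1$. So it has a coefficient of modulus at least $1/(l+1)$. By Lemma~\ref{lem:small}, its modulus is at least $e^{-Cl}$ at some $\rho\in[\rho_0,\rho_1]$. Multiplying these bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:floor}]
Fix $\eta\in(0,1/2]$ and $1<\rho_0<\rho_1<\sqrt2$.

\emph{Step 1 (change of noise scale).}
We use the Chapman--Robbins argument~\cite{chapman}. For $\rho\in[\rho_0,\rho_1]$, let $\Lambda_\rho$ be the density of $\mathcal N(0,\rho^2I_N)$ with respect to $\mathcal N(0,I_N)$. A Gaussian integral gives
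\begin{equation}\label{eq:chi}
\E\Lambda_\rho^2=\big(\rho^2(2-\rho^2)\big)^{-N/2}\le e^{CT}.
\end{equation}
Weighting by $\Lambda_\rho(\zeta)$ gives the trajectory law at noise scale $\rho u$. Under this law, each term $\Phi(s_t)\Sigma^{-1}\eps_tb_t$ is integrable by Cauchy--Schwarz and is odd in $\eps_t$, so it has mean zero. The $\theta$-score at scale $\rho u$ is $\rho^{-2}$ times the original one. Hence $\E[\Lambda_\rho G]$ equals $\rho^2\nabla_\theta J(w,\rho u)$ for every baseline estimator, and it equals $\nabla_\theta J(w,\rho u)$ for the pathwise estimator. By Cauchy--Schwarz, every $G\in\mathcal G_T$ satisfies
\begin{equation}\label{eq:hcr}
1+\NSR(G)\ge e^{-CT}\,\frac{\|\nabla_\theta J(w,\rho u)\|^2}{\|\nabla_\theta J(w,u)\|^2}.
\end{equation}

\emph{Step 2 (growth of the signal).}
Put $\Delta=\Delta_T^\theta$, $X=\sqrt{D_T}$ and $Q(y)=\|\nabla_\theta J(w,uy/X)\|^2$, a polynomial of degree at most $2\Delta$. Let $\mathcal E=o(TD_T)$ be as in Appendix~\ref{app:main}. Since $\Delta\le CD_T$, \eqref{eq:coef} gives $\|Q\|_1\le e^{C\mathcal E}$. By~\eqref{eq:signal} and $(\Delta/D_T)^\Delta\ge e^{-D_T}$, we have $Q(X)\ge e^{-C\mathcal E}X^{2\Delta}$ with probability at least $1-\eta$.

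On this event, Lemma~\ref{lem:growth} and $\log X\ge(T/2)\log\lambda$ provide a $\rho$ with $Q(\rho X)/Q(X)\ge\rho_0^{2\Delta}e^{-o(D_T)}$. By~\eqref{eq:hcr},
\[
\inf_{G\in\mathcal G_T}\log(1+\NSR(G))\ge2\Delta\log\rho_0-o(D_T).
\]
The theorem follows because $\Delta\le CD_T$, $\rho_0$ can be arbitrarily close to $\sqrt2$, and $\eta$ can be arbitrarily small.
\end{proof}

\section{Proof of Theorem~\ref{thm:scalar}}

\begin{proof}
Let $T$ be large. Write $D=d^T$, $M=\max_{t<T}|\eps_t|$ and $f(s)=f(s,0)$, so that $s_{t+1}=f(s_t)+B\eps_t$. Let $\mu$ be the policy mean and $\theta_*$ its coefficient of $s^d$.

\emph{Step 1 (bounds for all trajectories).}
With $x_t=\kappa|s_t|$, there is a constant $C_0\ge1$ such that $x_{t+1}\le x_t^d+C_0(1+x_t)^{d-1}+C_0M$. Put $\beta=3C_0(1+\sqrt M)$. Each of $C_0(1+x_t)^{d-1}$, $C_0M$ and $\beta$ is at most $\beta(x_t+\beta)^{d-1}/3$. Hence $x_{t+1}+\beta\le(x_t+\beta)^d$, and
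\[
x_t+\beta\le Y^{d^t},\qquad\text{where }Y=\kappa|s_0|+\beta.
\]
Also $M\le Y^2$. It follows that
\[
|a_t|+\|\Phi(s_t)\|\le CY^{d^{t+1}},\qquad|f'(s_t)|+|\mu'(s_t)|\le CY^{d^{t+1}-d^t}.
\]
In the chain rule these exponents telescope. For $k\le t$, both $\partial s_{t+1}/\partial\eps_k$ and $\partial a_t/\partial\eps_k$ have modulus at most $C^TY^{d^{t+1}-d^{k+1}}$. Therefore $|\partial R/\partial\eps_k|\le C^TY^{qD-d^{k+1}}$.

Scaling $\eps_t,\dots,\eps_{T-1}$ down to zero does not increase $Y$. So the mean value theorem gives $|R-b_t|\le C^TMY^{qD-d^{t+1}}$. Using $\nabla_\theta R=\sum_k\Phi(s_k)\,\partial R/\partial\eps_k$, we conclude that
\begin{equation}\label{eq:global}
\|\nabla_\theta R\|+\|\G^b\|\le C^TY^{qD+6},\qquad\|\G\|\le C^TY^{(q+1)D+6}.
\end{equation}

\emph{Step 2 (the dominant event).}
Let $\varphi_v(k)=(k/2)\log(\kappa^2vk/e)$ and $\varphi=\varphi_{\sigma_0^2}$. In this step $s_0$ may have any variance $v\in[\sigma_0^2/2,\sigma_0^2]$, and $D\le k\le3(q+1)D$. Stirling's formula gives $\log\E|\kappa s_0|^k=\varphi_v(k)+O(1)$. Since $\E M^{k/2}\le T\,\E|\eps_0|^{k/2}$, we have $\|\beta\|_{L^k}=O(D^{1/4})$. By Minkowski's inequality,
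\begin{equation}\label{eq:Y}
\log\E Y^k=\varphi_v(k)+o(D).
\end{equation}
The same argument applies with $2k$ in place of $k$.

For a constant $K\ge2$, let
\[
I=\{s:\sqrt D/K\le|s|\le K\sqrt D\},\qquad\mathcal F=\{s_0\in I,\ M\le K\sqrt D\}.
\]
We fix $K$ so large that
\begin{equation}\label{eq:tail}
\E[Y^k;\mathcal F^c]\le e^{\varphi_v(k)-D}.
\end{equation}
To see that this is possible, note that the event $|s_0|<\sqrt D/K$ contributes at most $(\kappa\sqrt D/K+O(D^{1/4}))^k$. This is at most $e^{\varphi_v(k)-2D}$ for large $K$. The rest of $\mathcal F^c$ has probability at most $2(T+1)e^{-cK^2D}$. By Cauchy--Schwarz and~\eqref{eq:Y}, it contributes at most $e^{\varphi_v(k)+CD-cK^2D}$, with $c,C$ independent of $K$.

\emph{Step 3 (trajectories in $\mathcal F$).}
Uniformly on $\mathcal F$ and in $t<T$, induction gives $|s_{t+1}|\ge|s_t|\ge\sqrt D/K$ and
\begin{equation}\label{eq:local}
\frac{s_{t+1}}{\alpha s_t^d}=1+O(D^{-1/2}),\qquad
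\frac{s_tf'(s_t)}{s_{t+1}}=d+O(D^{-1/2}),\qquad
\frac{a_t}{s_t^d}=\theta_*+O(D^{-1/2}).
\end{equation}
Iterating the first relation gives $\log(\kappa|s_t|)=d^t\big(\log(\kappa|s_0|)+O(D^{-1/2})\big)$. In particular,
\begin{equation}\label{eq:last}
|s_T|=(\kappa|s_0|)^De^{O(\sqrt D)},\qquad|s_{T-1}|\le e^{-D}|s_T|.
\end{equation}
Together with~\eqref{eq:tail}, this shows that $\E[s_T^q;\mathcal F]=e^{\varphi(qD)+o(D)}$.

\emph{Step 4 (signal).}
Let a dot denote $(\alpha/B)\,\partial/\partial\theta_*$, so that $\dot s_{t+1}=f'(s_t)\dot s_t+\alpha s_t^d$. On $\mathcal F$, the ratios $y_t=\dot s_t/s_t$ satisfy $y_0=0$ and $y_{t+1}=(d+o(1))y_t+1+o(1)$. They are increasing, with $y_T\to\infty$ uniformly and $y_T\le C^T$. From $\dot a_t=\mu'(s_t)s_ty_t+(\alpha/B)s_t^d$ we get
\[
a_t\dot a_t=s_t^{2d}\big((d\theta_*^2+o(1))y_t+O(1)\big).
\]
Consider $-\dot R=\sum_t\gamma^t(qc_1s_{t+1}^qy_{t+1}+2c_2a_t\dot a_t)$. Its last term is at least $\gamma^{T-1}s_T^q\big((qc_1-o(1))y_T-O(1)\big)$. The other terms have total modulus at most $C^Ts_{T-1}^q$. By~\eqref{eq:last}, $-\dot R\ge\gamma^Ts_T^q$ on $\mathcal F$.

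By~\eqref{eq:global} and~\eqref{eq:tail}, the contribution of $\mathcal F^c$ to $\E\dot R$ has modulus at most $e^{\varphi(qD)-D+o(D)}$. Combining this with the upper bound $\|\nabla J\|\le\E\|\G^b\|$ gives
\begin{equation}\label{eq:scalarsignal}
\|\nabla J\|\ge c^T\,\E[s_T^q;\mathcal F],\qquad\log\|\nabla J\|=\varphi(qD)+o(D).
\end{equation}
Both statements also hold for $\nabla_\theta J$.

\emph{Step 5 (part (i)).}
Suppose $s_0\in I$, $M\le2$ and $|\eps_{T-1}|\ge1$. By~\eqref{eq:local} and~\eqref{eq:last}, the score $\sum_ts_t^d\eps_t/\sigma^2$ of $\theta_*$ has modulus at least $c|s_T|$. Since $|R|\ge c_1\gamma^Ts_T^q$, we have $\|\G\|\ge c^T|s_T|^{q+1}$. The conditions on the action noise are independent of $s_0$ and have probability at least $c^T$. With~\eqref{eq:tail} and~\eqref{eq:last}, this gives the lower bound in
\[
\log\E\|\G\|^2=\varphi\big(2(q+1)D\big)+o(D).
\]
The upper bound follows from~\eqref{eq:global} and~\eqref{eq:Y}. Subtracting $2\varphi(qD)$ gives the formula in (i) for $\log(1+\NSR(\G))$, and hence for $\log\NSR(\G)$.

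\emph{Step 6 (part (ii)).}
By~\eqref{eq:global}, \eqref{eq:Y} and~\eqref{eq:scalarsignal},
\[
\log\big(1+\NSR(\G^b)\big)\le\varphi(2qD)-2\varphi(qD)+o(D)=qD\log2+o(D).
\]
For the lower bound, fix $1<\rho<\sqrt2$ and change the law of $s_0$ alone to $\mathcal N(0,\rho^2\sigma_0^2)$. Any $G$ as in (ii) then has as its mean the gradient for that initial law. By~\eqref{eq:scalarsignal} with $\rho\sigma_0$ in place of $\sigma_0$, this gradient has norm $\rho^{qD}e^{o(D)}\|\nabla J\|$. The likelihood ratio has bounded second moment, by the identity in~\eqref{eq:chi} with $N=1$. Cauchy--Schwarz gives $1+\NSR(G)\ge\rho^{2qD}e^{-o(D)}$ uniformly in $G$. Now let $\rho\uparrow\sqrt2$.

\emph{Step 7 (part (iii)).}
The reweighted estimator is unbiased by change of measure. Its second moment is $\E[\omega\|\G^b\|^2]$ under the original law. The product of $\omega$ and the density of $s_0$ is at most $\sqrt D$ times the density of $\mathcal N(0,v)$, where $v=\sigma_0^2/(2-1/D)$. We have $\varphi_v(2qD)=2\varphi(qD)+O(1)$. So~\eqref{eq:global}, \eqref{eq:tail} and~\eqref{eq:scalarsignal} give
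\[
\E[\omega\|\G^b\|^2;\mathcal F^c]\le e^{2\varphi(qD)-D+o(D)}\le\|\nabla J\|^2.
\]

On $\mathcal F$, the middle relation of~\eqref{eq:local} and $(1+O(D^{-1/2}))^T=O(1)$ give, for $k<j\le T$,
\begin{equation}\label{eq:logder}
\Big|\frac{\partial\log|s_j|}{\partial\eps_k}\Big|\le\frac{Cd^{j-k}}{|s_{k+1}|},\qquad
\Big|\frac{\partial\log|s_T|}{\partial s_0}\Big|\le\frac{CD}{|s_0|}\le C\sqrt D.
\end{equation}
Let $\bar s_T(s_0)$ be the final state when all the $\eps_t$ vanish. Scaling down any of the $\eps_t$ keeps a trajectory in $\mathcal F$, and $|s_{k+1}|\ge|s_1|\ge cD$ there. Summing the first bound of~\eqref{eq:logder} over $k$ thus gives $|s_T|=e^{O(M)}|\bar s_T|$.

The same bound and the identity $a_t=(s_{t+1}-p(s_t))/B$ give $|\partial R/\partial\eps_k|\le C^Ts_T^q/|s_{k+1}|$. Also $\|\Phi(s_t)\|\le C|s_{k+1}|$ for $k\ge t$. Since $s_t$ does not change when $\eps_t,\dots,\eps_{T-1}$ are scaled down, the mean value theorem yields
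\[
\|\G^b\|\le C^Te^{CM}\bar s_T^{\,q}\qquad\text{on }\mathcal F.
\]
Put $\chi(s)=\bar s_T(s)^qe^{-s^2/(2\sigma_0^2)}$ and $\chi_*=\max_I\chi$. On $I$, the product of $\omega$ and the density of $s_0$ is at most $C\sqrt D\,e^{-s_0^2/\sigma_0^2}$. As $\E e^{2CM}=O(T)$, we get $\E[\omega\|\G^b\|^2;\mathcal F]\le C^T\chi_*^2$.

By~\eqref{eq:logder}, $\log\chi$ is $C\sqrt D$-Lipschitz on each of the two intervals that form $I$. Hence $\int_I\chi\ge c\chi_*/\sqrt D$. Restricting the expectation in~\eqref{eq:scalarsignal} to $M\le1$ gives $\|\nabla J\|\ge c^T\int_I\chi\ge c^T\chi_*$. The second moment is therefore at most $C^T\|\nabla J\|^2$.
\end{proof}

\end{document}
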